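\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\be}{\bm{\varepsilon}}
\newcommand{\Err}{\mathcal{E}_T}

\begin{document}
\title{Sharp convergence rate of Shuffle-QUDIO: noise cancellation and its limits in distributed VQE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The training of the variational quantum eigensolver (VQE) can be shortened by dividing the Pauli terms of the Hamiltonian among $K$ processors. The Shuffle-QUDIO scheme of Qian, Du, and Tao redraws this division at every step and averages the parameters every $W$ steps. Their theorem states an $O(1/T)$ bound on the mean squared gradient after $T$ steps. We show that this bound fails on a one-parameter example, and we determine the true rate. For normalized instances with shot-noise level $s\le1$, the worst-case error at the best constant learning rate is, up to universal constants,
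\[
\min\Big\{1,\ \frac{s}{\sqrt T}+\frac{(KW)^{1/4}}{T^{3/4}}+\frac{(KW)^{2/5}}{T^{4/5}}+\frac{W}{T\log(e+W^3/(K^2T))}\Big\}
\]
for all $K,W\ge2$. The lower bounds are attained by explicit Pauli Hamiltonians. With exact expectation values and fixed $K,W$, the rate is $T^{-3/4}$. This improves on the $T^{-1/2}$ guarantees for local stochastic gradient descent, and we prove that a fixed division of the terms cannot beat $T^{-2/3}$. Finally, with exact expectation values and a learning rate proportional to $t^{-1/2}$, the rate $O(1/T)$ holds almost surely on every instance.
\end{abstract}
\maketitle

\section{Introduction}

Variational quantum algorithms are among the main candidates for putting noisy quantum devices to use \cite{cerezo}. The best-known example is the variational quantum eigensolver (VQE) \cite{peruzzo}, in which a classical optimizer tunes a circuit to lower the energy of a Hamiltonian. Every gradient evaluation involves all Pauli terms of the Hamiltonian, so measurements dominate the running time.

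This cost can be lowered by grouping commuting terms \cite{grouping}, by sampling terms or allocating shots \cite{arrasmith,sweke}, or by using several processors \cite{qudio,niu}. In the scheme QUDIO \cite{qudio}, each of $K$ processors runs gradient descent on a fixed subset of the terms, and the parameters are averaged every $W$ steps. Qian, Du, and Tao \cite{qdt} introduced Shuffle-QUDIO, which redraws the subsets at every step, and found numerically that it tolerates much larger $W$. Their Theorem~1 states a rate $O(1/T)$ after $T$ steps. Its proof, however, supports only a bound that does not tend to zero, and the statement is false (Section~\ref{sec:orig}).

The closest valid results fall into three groups. The first concerns local stochastic gradient descent (SGD) with independent samples \cite{stich,koloskova}. In the normalization used below, its standard nonconvex guarantee is
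\begin{equation}\label{eq:known}
O\big(T^{-1/2}+(KW)^{1/3}T^{-2/3}+W/T\big).
\end{equation}
A Lipschitz Hessian improves the exponent $2/3$ to $4/5$ \cite{gym,luo}, but the term $T^{-1/2}$ remains. Lower bounds in the convex case appear in \cite{gym,patel}. The second group correlates the randomness of the workers. Yun, Rajput, and Sra \cite{yun} analyze synchronized shuffling under the Polyak--\L ojasiewicz condition, which no nonconstant periodic loss satisfies globally. Szlendak, Tyurin, and Richt\'arik \cite{permk} use a shared permutation to cancel compression errors in a method without local steps. The third group analyzes quantum federated learning with noisy gradients, where each client keeps its own data \cite{pokharel,ngo}. To our knowledge, none of these works determines the rate of Shuffle-QUDIO.

Here we determine this rate for the unmodified algorithm and without any convexity assumption. At each step the subsets form a partition of the Hamiltonian. The sampling errors of the processors therefore cancel exactly when their parameters agree, and otherwise leave a residue proportional to the disagreement. This removes the sampling contribution to the term $T^{-1/2}$ in Eq.~\eqref{eq:known}. We then construct VQE instances showing that the resulting bound is optimal simultaneously in $T$, $W$, $K$, and the shot-noise level. We also show that a decaying learning rate restores the rate $O(1/T)$ along almost every trajectory.

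Section~\ref{sec:pre} fixes the model. Section~\ref{sec:main} describes the algorithm and states the main theorems. Section~\ref{sec:cons} draws their consequences, and Section~\ref{sec:dis} discusses their scope. The proofs are in the appendices.

\section{Preliminary}\label{sec:pre}

Let $H=\sum_{i=1}^M\alpha_iH_i$, where the $H_i$ are Pauli strings and $\alpha_i\in\mathbb R$. The ansatz prepares a state $\rho(\bt)$ from fixed gates and rotations $\exp(-\mathrm i\theta_jO_j/2)$, one for each coordinate of $\bt\in\mathbb R^P$, where the $O_j$ are Pauli strings. Angles are not reduced modulo $2\pi$. The loss is
\[
L(\bt)=\sum_{i=1}^M\ell_i(\bt),\qquad \ell_i(\bt)=\alpha_i\Tr(\rho(\bt)H_i).
\]

\subsection{Optimization of VQE}

Gradients are obtained from the parameter-shift rule
\begin{equation}\label{eq:shift}
\partial_j\ell_i(\bt)=\tfrac12\big[\ell_i(\bt+\tfrac\pi2\bm e_j)-\ell_i(\bt-\tfrac\pi2\bm e_j)\big].
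\end{equation}
As in \cite{qdt}, the state passes through a global depolarizing channel of strength $p\in[0,1)$, which multiplies all gradients by $1-p$. Each shifted expectation value is estimated from $N$ fresh shots. The estimate of $\nabla\ell_i$ thus has the form $(1-p)(\nabla\ell_i+\be_i)$, with independent centered errors $\be_i$. We allow $N=\infty$, meaning $\be_i=0$. This is the case analyzed in \cite{qdt}.

An \emph{instance} consists of the list of terms, the ansatz, an initial point $\bt^0$, and $N$. Let $v_i=\sup\|\nabla\ell_i\|$, and let $h_i$ be the Lipschitz constant of $\nabla\ell_i$. The instance \emph{has constants} $(\Delta,F,Q,v,h,s)$ if $\nabla L$ is $F$-Lipschitz, $\nabla^2L$ is $Q$-Lipschitz in operator norm, and
\[
\max L-\min L\le\Delta,\qquad \sum_iv_i^2\le v^2,\qquad \sum_ih_i^2\le h^2,\qquad \frac{P\|\bm\alpha\|^2}{N(1-p)^2}\le s^2 .
\]
These conditions exclude no instance. By Lemma~\ref{lem:const}, one may always take $\Delta=2\|H\|$, $F=P\|H\|$, $Q=P^{3/2}\|H\|$, $v=\sqrt P\|\bm\alpha\|$, and $h=P\|\bm\alpha\|$.

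\subsection{Optimization of the distributed VQE}

There are $K\ge2$ processors. We assume that $K$ divides $M$, adding terms of weight zero if necessary. The index $t$ counts local steps, so $T$ steps use $T/W$ synchronizations. Let $\bt_k^t$ be the parameters of processor $k$. Their mean, their dispersion, and the error are
\[
\bt^t=\frac1K\sum_k\bt^t_k,\qquad D_t=\frac1K\sum_k\|\bt_k^t-\bt^t\|^2,\qquad \Err=\frac1T\sum_{t=0}^{T-1}\E\|\nabla L(\bt^t)\|^2 .
\]
This is the error criterion used in the proof in \cite{qdt}. It is the expected squared gradient of the output when one extra averaging is made at a uniformly random step.

\section{Sharp analysis of Shuffle-QUDIO}\label{sec:main}

\subsection{Algorithm descriptions}

For a learning rate $\eta$, define the effective step size $\gamma=\eta(1-p)/K$. The algorithm of \cite{qdt} has three parts.
\begin{enumerate}
\item \textbf{Initialization.} Set $\bt_k^0=\bt^0$ for every $k$.
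\item \textbf{Local updates.} At step $t$, a fresh uniformly random permutation splits the terms into sets $S_1^t,\dots,S_K^t$ of equal size. Then
\[
\bt_k^{t+1}=\bt_k^t-\gamma K\sum_{i\in S_k^t}\big(\nabla\ell_i(\bt_k^t)+\be_i^t\big).
\]
\item \textbf{Global synchronization.} If $W$ divides $t+1$, every $\bt_k^{t+1}$ is replaced by the mean $\bt^{t+1}$.
\end{enumerate}
QUDIO is the same procedure with one fixed partition. If $k_i$ denotes the processor holding term $i$ at step $t$, then in both schemes
\begin{equation}\label{eq:mean}
\bt^{t+1}=\bt^t-\gamma\bm g^t,\qquad \bm g^t=\sum_{i=1}^M\big(\nabla\ell_i(\bt^t_{k_i})+\be_i^t\big).
\end{equation}
Every term occurs exactly once in $\bm g^t$. The first lemma, proved in Appendix~\ref{app:cancel}, quantifies the resulting cancellation. We write $\E_t$ and $\Var_t$ for the mean and total variance given the history before step $t$.

\begin{lemma}\label{lem:cancel}
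In Shuffle-QUDIO,
\[
\|\E_t\bm g^t-\nabla L(\bt^t)\|\le QD_t/2,\qquad \Var_t\bm g^t\le2h^2D_t+s^2 .
\]
\end{lemma}

Independent sampling would add a term of order $v^2$ to this variance, even at $D_t=0$. Here $v$ matters only through the dispersion, which is bounded in Appendix~\ref{app:disp} as follows.

\begin{lemma}\label{lem:disp}
Let $\nu^2=32v^2+4s^2$. For every $\gamma>0$ and every $t$,
\[
(\E D_t^2)^{1/2}\le\overline D:=\nu^2K(W-1)\gamma^2e^{2\gamma FW}.
\]
\end{lemma}

\subsection{Convergence analysis}

The two lemmas give the following guarantee, proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
For every instance with constants $(\Delta,F,Q,v,h,s)$ and every $0<\gamma\le1/F$, Shuffle-QUDIO satisfies
\begin{equation}\label{eq:upper}
\Err\le\frac{2\Delta}{\gamma T}+F\gamma s^2+2Fh^2\gamma\overline D+\frac{Q^2\overline D^2}{4}.
\end{equation}
In particular, a suitable constant learning rate gives
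\begin{equation}\label{eq:tuned}
\Err=O\left(s\sqrt{\frac{F\Delta}{T}}+(Fh^2\nu^2KW)^{1/4}\Big(\frac\Delta T\Big)^{3/4}+(Q\nu^2KW)^{2/5}\Big(\frac\Delta T\Big)^{4/5}+\frac{F\Delta W}{T}\right)
\end{equation}
with a universal implied constant.
\end{theorem}

To state the sense in which Eq.~\eqref{eq:upper} is optimal, let $\mathcal C_s$ be the class of instances with constants $(1,1,1,1,1,s)$, with any number of qubits, parameters, and terms. Define
\begin{equation}\label{eq:rate}
\mathcal R=\min\left\{1,\ \frac{s}{\sqrt T}+\frac{(KW)^{1/4}}{T^{3/4}}+\frac{(KW)^{2/5}}{T^{4/5}}+\frac{W}{T\log(e+\omega)}\right\},\qquad\omega=\frac{W^3}{K^2T}.
\end{equation}

\begin{theorem}\label{thm:sharp}
There are universal constants $c,C>0$ such that, for all $K,W\ge2$, all positive multiples $T$ of $W$, all $s\in[0,1]$, and all $p\in[0,1)$, Shuffle-QUDIO satisfies
\[
c\,\mathcal R\le\inf_{\eta>0}\ \sup_{\mathcal C_s}\ \Err\le C\,\mathcal R .
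\]
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. The four terms of Eq.~\eqref{eq:rate} have different origins. The first is shot noise. The second is the sampling noise that survives the cancellation. The third is the bias from evaluating gradients at dispersed points. The fourth arises because processors separate exponentially fast near a ridge of the loss, which limits $\gamma W$ to a logarithm. For $s=0$ and $T\ge(KW)^3$, the rate is $\Theta((KW)^{1/4}T^{-3/4})$.

On a fixed instance, a decaying learning rate does better. The next result is proved in Appendix~\ref{app:as}.

\begin{theorem}\label{thm:as}
Take any instance with $N=\infty$, any $K$ and $W$, and $\eta_t=\eta_0/\sqrt{t+1}$ with any $\eta_0>0$. Almost surely, $\bt^t$ converges to a critical point of $L$, and $\Xi:=\sum_{t\ge0}\|\nabla L(\bt^t)\|^2$ is finite. Hence
\[
\frac1T\sum_{t=0}^{T-1}\|\nabla L(\bt^t)\|^2\le\frac{\Xi}{T}\qquad\text{for all }T\ge1 .
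\]
\end{theorem}

The limit point may be degenerate or nonisolated. The constant $\Xi$ is random and depends on the instance.

Several of our tools come from earlier work. Tracking the mean iterate is standard for local SGD \cite{stich}, and the Taylor bound on its bias is from \cite{yuanma,gym}. The variance bound in Lemma~\ref{lem:cancel} rests on Hoeffding's formula for permutation sums \cite{hoeffding} and is close in spirit to \cite{permk}. Lower bounds from fluctuations at a minimum and from iterate bias appear in \cite{drori} and \cite{gym}, respectively. Theorem~\ref{thm:as} uses the \L ojasiewicz inequality on time windows, following \cite{tadic,qiu}. What we add is the analysis of sampling noise generated by the dispersion itself, and the matching Pauli instances. In one of these, the cancellation holds the mean on a ridge while every processor slides off it.

\section{Consequences}\label{sec:cons}

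\subsection{Comparison with the original bound}\label{sec:orig}

With $G$ a bound on the gradient norms, Theorem~1 of \cite{qdt} bounds the time average of $\|\nabla L(\bt^t)\|^2$ by
\begin{equation}\label{eq:orig}
\frac{2(L(\bt^1)-L(\bt^{T+1}))}{\eta T}+\frac{G^2}{T}\left[\frac{4F^2\eta^2W^2(K-1)}{K}+2K(K-2+2p)+(\eta F+1)(1-p)^2\right].
\end{equation}
In the proof, the bracket is incurred at each of the $T$ steps. Summation therefore yields the second term without the factor $1/T$, and that term does not vanish even as $\eta\to0$. No other argument can establish Eq.~\eqref{eq:orig}, as the following example shows.

\begin{proposition}\label{prop:false}
Let $K=W=2$, $N=\infty$, and $H=-2^{-1/2}(\sigma_X+\sigma_Z)\otimes\sigma_I+\sigma_I\otimes(\sigma_X+\sigma_Z)$, with ansatz $(e^{-\mathrm i\theta\sigma_Y/2}\otimes\sigma_I)|00\rangle$. There is $c>0$ such that $\liminf_{T\to\infty}\Err\ge c\gamma^3$ for every sufficiently small $\gamma$ and every initial point. The same holds if only the synchronized iterates are averaged.
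\end{proposition}

\subsection{Comparison with QUDIO}

The advantage of shuffling was argued in \cite{qdt} by comparing two upper bounds. A separation also needs a lower bound for QUDIO. We obtain one from the client drift familiar in federated learning \cite{scaffold}.

\begin{proposition}\label{prop:qudio}
There are universal $c,C>0$ such that, for $K,W\ge2$ and every multiple $T\ge C(KW)^4$ of $W$, QUDIO satisfies $\inf_{\eta>0}\sup_{\mathcal C_0}\Err\ge c\,(KW/T)^{2/3}$.
\end{proposition}

In this range, shuffling improves the worst-case error from at least order $(KW)^{2/3}T^{-2/3}$ to order $(KW)^{1/4}T^{-3/4}$. Both propositions are proved in Appendix~\ref{app:props}.

\subsection{Sensitivity to communication frequency}

Let $s=1$. A single processor measuring all terms has the guarantee $O(T^{-1/2})$. If Shuffle-QUDIO keeps this error, it does so with $K$ times fewer measurements per processor. Equation~\eqref{eq:known} ensures this with order $K\sqrt T$ synchronizations. Theorem~\ref{thm:sharp} shows that order $\max\{KT^{1/4},\sqrt T\}$ suffices. For fixed $K$, it shows that the necessary and sufficient number is $\Theta(\sqrt T/\log T)$.

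\subsection{Sensitivity to quantum noise}

The strength $p$ enters Eq.~\eqref{eq:upper} only through $\gamma$ and $s$. Global depolarizing noise therefore creates no error floor. The noiseless guarantee is recovered by multiplying $\eta$ by $(1-p)^{-1}$ and $N$ by $(1-p)^{-2}$.

\section{Discussion}\label{sec:dis}

We have determined the worst-case convergence rate of Shuffle-QUDIO with a constant learning rate. Redrawing the subsets removes the systematic drift of QUDIO. Keeping them disjoint removes the leading sampling noise of local SGD. The exponent $3/4$ results from having both properties.

Some questions remain open. Theorem~\ref{thm:sharp} concerns this particular algorithm and the criterion $\Err$, and does not restrict methods with control variates or varying learning rates. It is sharp in $(T,W,K,s)$, but we do not claim sharpness in each of $\Delta,F,Q,v,h$ separately. The first two terms of Eq.~\eqref{eq:rate} reflect fluctuations that are present with one parameter. Our lower bound for the last two uses many parameters, so a better rate may hold at fixed $P$. Finally, like the bound of \cite{qdt}, our results concern stationarity and do not guarantee convergence to the ground state.

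\begin{thebibliography}{99}
\bibitem{cerezo} M. Cerezo et al. Variational quantum algorithms. \emph{Nat. Rev. Phys.} 3:625--644, 2021.
\bibitem{peruzzo} A. Peruzzo et al. A variational eigenvalue solver on a photonic quantum processor. \emph{Nat. Commun.} 5:4213, 2014.
\bibitem{grouping} V. Verteletskyi, T.-C. Yen, and A. F. Izmaylov. Measurement optimization in the variational quantum eigensolver using a minimum clique cover. \emph{J. Chem. Phys.} 152:124114, 2020.
\bibitem{arrasmith} A. Arrasmith, L. Cincio, R. D. Somma, and P. J. Coles. Operator sampling for shot-frugal optimization in variational algorithms. arXiv:2004.06252, 2020.
\bibitem{sweke} R. Sweke et al. Stochastic gradient descent for hybrid quantum-classical optimization. \emph{Quantum} 4:314, 2020.
\bibitem{qudio} Y. Du, Y. Qian, X. Wu, and D. Tao. A distributed learning scheme for variational quantum algorithms. \emph{IEEE Trans. Quantum Eng.}, 2022.
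\bibitem{niu} Y.-F. Niu, S. Zhang, C. Ding, W.-S. Bao, and H.-L. Huang. Parameter-parallel distributed variational quantum algorithm. \emph{SciPost Phys.} 14:132, 2023.
\bibitem{qdt} Y. Qian, Y. Du, and D. Tao. Shuffle-QUDIO: accelerate distributed VQE with trainability enhancement and measurement reduction. arXiv:2209.12454, 2022. Our comments refer to this version.
\bibitem{stich} S. U. Stich. Local SGD converges fast and communicates little. \emph{ICLR}, 2019.
\bibitem{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. \emph{ICML}, 2020.
\bibitem{gym} M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. \emph{AISTATS}, 2022.
\bibitem{luo} R. Luo, S. U. Stich, S. Horv\'ath, and M. Tak\'a\v c. Revisiting LocalSGD and SCAFFOLD: improved rates and missing analysis. \emph{AISTATS}, 2025.
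\bibitem{patel} K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
\bibitem{yun} C. Yun, S. Rajput, and S. Sra. Minibatch vs local SGD with shuffling: tight convergence bounds and beyond. \emph{ICLR}, 2022.
\bibitem{permk} R. Szlendak, A. Tyurin, and P. Richt\'arik. Permutation compressors for provably faster distributed nonconvex optimization. \emph{ICLR}, 2022.
\bibitem{pokharel} A. Pokharel, S. Shaon, T. Morris, and D. C. Nguyen. Distributed quantum learning over near-term devices: convergence analysis and security design. arXiv:2606.20606, 2026.
\bibitem{ngo} H. M. Ngo, Q. Nguyen, W. Xing, and M. T. Thai. Q-ANCHOR: federated quantum learning with ZNE-guided correction. arXiv:2605.30075, 2026.
\bibitem{yuanma} H. Yuan and T. Ma. Federated accelerated stochastic gradient descent. \emph{NeurIPS}, 2020.
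\bibitem{hoeffding} W. Hoeffding. A combinatorial central limit theorem. \emph{Ann. Math. Statist.} 22:558--566, 1951.
\bibitem{drori} Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. \emph{ICML}, 2020.
\bibitem{tadic} V. B. Tadi\'c. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. \emph{Stochastic Process. Appl.} 125:1715--1755, 2015.
\bibitem{qiu} J. Qiu, B. Ma, and A. Milzarek. Convergence of SGD with momentum in the nonconvex case: a time window-based analysis. arXiv:2405.16954, 2024.
\bibitem{scaffold} S. P. Karimireddy et al. SCAFFOLD: stochastic controlled averaging for federated learning. \emph{ICML}, 2020.
\bibitem{rio} E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22:146--163, 2009.
\bibitem{maurey} B. Maurey. Construction de suites sym\'etriques. \emph{C. R. Acad. Sci. Paris} 288:A679--A681, 1979.
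\bibitem{loj} S. \L ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}, 87--89. CNRS, 1963.
\end{thebibliography}

\appendix

\medskip
Appendix~\ref{app:not} collects notation and elementary estimates. Appendices~\ref{app:cancel} and~\ref{app:disp} prove the two lemmas of the main text. Appendices~\ref{app:upper}--\ref{app:as} prove the three theorems, and Appendix~\ref{app:props} proves the two propositions.

\section{Notations and properties of the loss function}\label{app:not}

\subsection{Notations}

Let $w_t=t\bmod W$, and call step $t$ \emph{late} if $w_t\ge W/2$. A \emph{round} is a block of $W$ steps between synchronizations. We describe a shuffle by a uniform permutation $\pi$ of $\{1,\dots,M\}$. Term $i$ occupies slot $\pi(i)$, and slot $j$ belongs to processor $k(j)$, so $k_i=k(\pi(i))$. Each processor owns $M/K$ slots.

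Let $\Pi$ be the orthogonal projection on $(\mathbb R^P)^K$ that subtracts the mean of the $K$ blocks. Then $X_t=\Pi(\bt_k^t)_k$ satisfies $\|X_t\|^2=KD_t$. For a random vector, $\|Y\|_{L^q}=(\E\|Y\|^q)^{1/q}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

\subsection{Some properties of the loss function and the noise}

\begin{lemma}[Bounded derivatives]\label{lem:const}
The derivative tensors of order $r$ of $L$ and of $\ell_i$ have operator norms at most $P^{r/2}\|H\|$ and $P^{r/2}|\alpha_i|$, respectively.
\end{lemma}
\begin{proof}
We have $|L|\le\|H\|$ and $|\ell_i|\le|\alpha_i|$. Iterating Eq.~\eqref{eq:shift} extends these bounds to each of the $P^r$ partial derivatives of order $r$. The operator norm is at most the Frobenius norm.
\end{proof}

\begin{lemma}[Shot noise]\label{lem:shot}
Given the history and the current shuffle, $\|\be_i\|_{L^4}^2\le s_i^2:=P\alpha_i^2/(N(1-p)^2)$.
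\end{lemma}
\begin{proof}
Each coordinate of $\be_i$ equals $\frac{\alpha_i}{2N(1-p)}\sum_{a=1}^{2N}Y_a$, where the $Y_a$ are independent and each is a $\pm1$ variable minus its mean $\mu_a$. Then $\E Y_a^2\le1$ and $\E Y_a^4=(1-\mu_a^2)(1+3\mu_a^2)\le3$, so $\E(\sum_aY_a)^4\le3(2N)^2$. The square of each coordinate therefore has $L^2$ norm at most $\alpha_i^2/(N(1-p)^2)$. Sum over the coordinates by Minkowski's inequality.
\end{proof}

The next lemma is a version of a known martingale inequality (cf.\ \cite{rio}) with a nonoptimal constant.

\begin{lemma}[Fourth moments]\label{lem:four}
If $\E[Y\mid X]=0$, then $\|X+Y\|_{L^4}^2\le\|X\|_{L^4}^2+4\|Y\|_{L^4}^2$.
\end{lemma}
\begin{proof}
Put $a=\|X\|_{L^4}$ and $b=\|Y\|_{L^4}$, and expand $(\|X\|^2+2\langle X,Y\rangle+\|Y\|^2)^2$. The term $4\|X\|^2\langle X,Y\rangle$ has mean zero. H\"older's inequality gives
\[
\E\|X+Y\|^4\le a^4+6a^2b^2+4ab^3+b^4\le a^4+8a^2b^2+3b^4\le(a^2+4b^2)^2.\qedhere
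\]
\end{proof}

\section{Proof of Lemma \ref{lem:cancel}}\label{app:cancel}

Each $k_i$ is uniform, so $\E_t\bm g^t=\frac1K\sum_k\nabla L(\bt_k^t)$. Expand each summand about $\bt^t$. The linear terms sum to zero, and the $k$-th remainder has norm at most $Q\|\bt_k^t-\bt^t\|^2/2$. This proves the first claim.

For the second, put $a_{ij}=\nabla\ell_i(\bt^t_{k(j)})-\nabla\ell_i(\bt^t)$, so that
\[
\bm g^t=\nabla L(\bt^t)+\sum_ia_{i\pi(i)}+\sum_i\be_i^t,\qquad\sum_{i,j}\|a_{ij}\|^2\le Mh^2D_t .
\]
Let $\tilde a$ be the orthogonal projection of the array $a$ onto arrays with zero row and column sums. It differs from $a$ by a function of $i$ plus a function of $j$. Hence $\sum_i\tilde a_{i\pi(i)}$ is centered and differs from $\sum_ia_{i\pi(i)}$ by a constant. Since $\sum_{i'\ne i,\,j'\ne j}\tilde a_{i'j'}=\tilde a_{ij}$,
\[
\Var_t\sum_ia_{i\pi(i)}=\Big(\frac1M+\frac1{M(M-1)}\Big)\sum_{i,j}\|\tilde a_{ij}\|^2\le\frac{M}{M-1}h^2D_t\le2h^2D_t .
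\]
Given the shuffle, the errors $\be_i^t$ are independent and centered. By Lemma~\ref{lem:shot}, they add at most $\sum_is_i^2\le s^2$ to the variance. \qed

\section{Proof of Lemma \ref{lem:disp}}\label{app:disp}

Suppose that $W$ does not divide $t+1$, and let $Z=\sum_i\bm e_{k_i}\otimes\nabla\ell_i(\bt_{k_i}^t)$. The $k$-th block of $\E_tZ$ is $\nabla L(\bt_k^t)/K$. Therefore
\begin{equation}\label{eq:X}
X_{t+1}=\Pi\big(\bt_k^t-\gamma\nabla L(\bt_k^t)\big)_k-\gamma K\,\Pi(Z-\E_tZ)-\gamma K\sum_i\Pi(\bm e_{k_i}\otimes\be_i^t).
\end{equation}
Subtracting $\bt^t-\gamma\nabla L(\bt^t)$ from every block leaves the first term unchanged. Its norm is thus at most $(1+\gamma F)\|X_t\|$.

For the second term we use the exposure martingale of a permutation \cite{maurey}. Label the terms so that $v_1\ge\dots\ge v_M$, and reveal $\pi(1),\pi(2),\dots$ in this order. Fix $\pi(1),\dots,\pi(i-1)$ and two possible values of $\pi(i)$. Exchanging these two slots couples the two conditional laws of $\pi$. The exchange moves only term $i$ and one term $i'>i$, and distinct blocks are orthogonal. So $Z$ changes by at most $\sqrt2(v_i+v_{i'})\le2\sqrt2v_i$. Hence $Z-\E_tZ$ is a sum of martingale differences, the $i$-th of which has norm at most $2\sqrt2v_i$.

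Apply Lemma~\ref{lem:four} successively to these $M$ differences and then to the $M$ shot errors in Eq.~\eqref{eq:X}. This gives
\[
\|X_{t+1}\|_{L^4}^2\le(1+\gamma F)^2\|X_t\|_{L^4}^2+4\gamma^2K^2(8v^2+s^2).
\]
Now $\|X_t\|_{L^4}^2=K(\E D_t^2)^{1/2}$, and $X_t=0$ when $w_t=0$. Iterating at most $W-1$ times proves the lemma. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Write $\bm m=\E_t\bm g^t$ and $\nabla L=\nabla L(\bt^t)$. By Eq.~\eqref{eq:mean} and the Lipschitz continuity of the gradient,
\begin{align*}
\E_tL(\bt^{t+1})-L(\bt^t)&\le-\gamma\langle\nabla L,\bm m\rangle+\frac{F\gamma^2}2\big(\|\bm m\|^2+\Var_t\bm g^t\big)\\
&=-\frac\gamma2\|\nabla L\|^2+\frac\gamma2\|\bm m-\nabla L\|^2-\frac\gamma2(1-F\gamma)\|\bm m\|^2+\frac{F\gamma^2}2\Var_t\bm g^t\\
&\le-\frac\gamma2\|\nabla L\|^2+\frac{\gamma Q^2D_t^2}{8}+\frac{F\gamma^2}{2}(2h^2D_t+s^2),
\end{align*}
where the last line uses $F\gamma\le1$ and Lemma~\ref{lem:cancel}. Take expectations, apply Lemma~\ref{lem:disp}, sum over $t<T$, and divide by $\gamma T/2$. This is Eq.~\eqref{eq:upper}.

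Next choose
\[
\gamma=\min\left\{\frac1{FW},\Big(\frac{\Delta}{Fs^2T}\Big)^{1/2},\Big(\frac\Delta{Fh^2\nu^2KWT}\Big)^{1/4},\Big(\frac\Delta{Q^2\nu^4K^2W^2T}\Big)^{1/5}\right\},
\]
omitting entries with zero denominator. Then $\overline D\le e^2\nu^2KW\gamma^2$, and every term of Eq.~\eqref{eq:upper} is $O(\Delta/(\gamma T))$. This gives Eq.~\eqref{eq:tuned}. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Optimizing over $\eta$ is the same as optimizing over $\gamma$. Throughout this appendix,
\[
d=KW\gamma^2e^{2\gamma W}.
\]

\subsection{Upper bound}

On $\mathcal C_s$ we have $\|\nabla L\|^2\le2F(L-\min L)\le2$, so $\Err\le2$ for every $\gamma$. If $\omega\le e^8$, the claim now follows from Eq.~\eqref{eq:tuned}.

Otherwise put $\lambda=\frac18\log\omega\ge1$ and $\gamma=\min\{\lambda/W,1/(s\sqrt T)\}$. Since $\omega\le W^2$, we have $\gamma\le1$. Equation~\eqref{eq:upper} gives
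\[
\Err\lesssim\frac1{\gamma T}+\gamma s^2+\gamma d+d^2 .
\]
The first two terms sum to at most $W/(\lambda T)+2s/\sqrt T$. As $d\le K\lambda^2e^{2\lambda}/W$, each of the last two is at most
\[
\frac{K^2\lambda^4e^{4\lambda}}{W^2}=\frac WT\lambda^4e^{-4\lambda}\le\frac W{\lambda T}.
\]
Finally, $\log(e+\omega)\le9\lambda$. This proves the upper bound.

\subsection{Preparations for the lower bound}

Multiplying $H$ by $B$ and dividing $\gamma$ by $B$ preserves the trajectory. It multiplies all six constants by $B$ and $\Err$ by $B^2$. We may therefore work with the class of instances with constants $(B,B,B,B,B,Bs)$, where $B=4000$. Fix $\gamma>0$, and let $\mathcal S$ be the supremum of $\Err$ over this class. We must show that $\mathcal S\gtrsim\mathcal R$. Put $\gamma_0=1/300$.

In all our instances each parameter $\theta$ drives one rotation $e^{-\mathrm i\theta\sigma_Y/2}$ of its own qubit, starting from $|0\rangle$. On that qubit $\langle\sigma_Z\rangle=\cos\theta$ and $\langle\sigma_X\rangle=\sin\theta$. We also use idle qubits, which remain in $|0\rangle$. Multiplying copies of a term by different strings of $\sigma_Z$ on idle qubits makes them distinct Pauli strings with the same expectation value. So terms may be repeated.

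\begin{lemma}\label{lem:acc}
Let $W\ge2$, and let $T\ge8$ be a multiple of $W$. Let $1/T\le\mu\le1$ and $a,b,z_0\ge0$. If
\[
z_{t+1}\ge(1-\mu)z_t+\mu\big(a\mathbf 1\{t\text{ late}\}-b\big)\quad\text{for all }t,
\]
then $\frac1T\sum_{t<T}z_t\ge a/100-b$.
\end{lemma}
\begin{proof}
Unrolling the recursion and summing gives
\[
\sum_{t<T}z_t\ge\sum_{j<T}\big(a\mathbf 1\{j\text{ late}\}-b\big)\big(1-(1-\mu)^{T-1-j}\big).
\]
The last factor lies in $[0,1]$. For $j\le3T/4$ we have $T-1-j\ge T/8$, so the factor is at least $1-e^{-1/8}$. At least $T/9$ of these $j$ are late. Indeed, if $T=W$, take the integers in $[T/2,3T/4]$. If $T\ge2W$, take the first $\lfloor T/(2W)\rfloor\ge T/(3W)$ rounds, each of which has $\lfloor W/2\rfloor\ge W/3$ late steps. The claim follows from $(1-e^{-1/8})/9>1/100$.
\end{proof}

\subsection{First instance: small and large learning rates}

Let $L=-a\cos\theta$ be split into $M=K$ equal terms, with $N=\infty$ and $\theta^0=\pi/2$. Every processor then follows $\theta^{t+1}=\theta^t-\gamma a\sin\theta^t$.

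If $\gamma\ge\gamma_0$, choose $a\in[\pi/\gamma_0,2\pi/\gamma_0]$ with $\gamma a\in\pi\mathbb Z$. The instance is in the class because $2a\le B$. All iterates lie in $\pi/2+\pi\mathbb Z$, so $\mathcal S\ge a^2\ge1$.

If $\gamma<\gamma_0$, take $a=1$. For $t\le1/\gamma$ we have $|\theta^t-\pi/2|\le1$, and hence $\sin\theta^t\ge1/2$. Therefore
\begin{equation}\label{eq:lb1}
\mathcal S\ge\tfrac14\min\{1,1/(\gamma T)\}.
\end{equation}
These bounds settle the cases $\gamma\ge\gamma_0$ and $\gamma\le1/T$. From now on $1/T<\gamma<\gamma_0$, and in particular $T>300$.

\subsection{Second instance: a ridge}

We show that
\begin{equation}\label{eq:lb2}
\mathcal S\gtrsim\min\{1,d^2\}.
\end{equation}
Let $m$ be a multiple of $K$. The parameters are $(x,\bm y)\in\mathbb R\times\mathbb R^m$, the initial point is $0$, and $N=\infty$. Put $\Phi(\bm y)=\prod_j\cos y_j$ and
\[
L=16\,\Phi(\bm y)-\cos x-\sin x+\Phi(\bm y)\sin x .
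\]
Each of the four summands $\phi_1,\dots,\phi_4$ is a multiple of the expectation of one Pauli string. Split each into $m$ equal terms. For every $j\le m$, add the two terms $\pm m^{-1/2}\sin y_j$, which cancel in $L$. Thus $M=6m$.

\emph{Membership in the class.} With independent uniform signs $\epsilon_j$, we have $\prod_j\cos y_j=\E\cos\langle\bm\epsilon,\bm y\rangle$. For a unit vector $\bm u$, $\E\langle\bm\epsilon,\bm u\rangle^2=1$ and $\E|\langle\bm\epsilon,\bm u\rangle|^3\le\sqrt3$. By H\"older's inequality, the first three derivatives of a product of cosines have operator norms at most $1,1,\sqrt3$, in any dimension. The same holds when a factor is a sine. Hence $\Delta=38$, $F=19$, $Q=19\sqrt3$, and $v^2=h^2=259/m+2$ are admissible.

\emph{The limit $m\to\infty$.} Keep $K,W,T,\gamma$ fixed. Let $\beta^t_{k,l}\in[0,K]$ be $K/m$ times the number of copies of $\phi_l$ in $S_k^t$. Let $\zeta^t_{k,j}\in\{0,\pm K\}$ be $K$ times the sum of the signs of those terms $\pm m^{-1/2}\sin y_j$ that lie in $S_k^t$. The local update of processor $k$ subtracts $\gamma$ times
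\begin{equation}\label{eq:ridgeupdate}
\sum_{l=1}^4\beta_{k,l}^t\nabla\phi_l+m^{-1/2}\sum_j\zeta_{k,j}^t\cos(y_j)\,\bm e_{y_j},
\end{equation}
evaluated at its own parameters. Each term is assigned exactly once, so $\sum_k\bm\zeta_k^t=0$.

The processors holding any four distinct terms are asymptotically independent and uniform, and different shuffles are independent. Computing first and second moments therefore gives, in probability,
\begin{equation}\label{eq:lln}
\beta^t_{k,l}\to1,\qquad m^{-1}\langle\bm\zeta_k^t,\bm\zeta_k^{t'}\rangle\to2(K-1)\mathbf 1\{t=t'\}.
\end{equation}
Starting from $x_0=r_0=0$ and $\bm Y_k^0=0$, define
\begin{gather*}
q_t=1-e^{-r_t/2},\qquad A_t=1+\gamma(16+\sin x_t)e^{-r_t/2},\qquad x_{t+1}=x_t-\gamma\sin x_t+\gamma q_t\cos x_t,\\
r_{t+1}=A_t^2r_t+2(K-1)\gamma^2,\qquad\bm Y_k^{t+1}=A_t\bm Y_k^t-\gamma m^{-1/2}\bm\zeta_k^t,
\end{gather*}
except that $r_{t+1}$ and $\bm Y_k^{t+1}$ are reset to zero when $W$ divides $t+1$. The sequences $x_t,r_t,A_t$ are deterministic. We have $\sum_k\bm Y_k^t=0$, and Eq.~\eqref{eq:lln} gives $\|\bm Y_k^t\|^2\to r_t$ in probability.

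We claim that, for every $t\le T$, the parameters $(x_k^t,\bm y_k^t)$ of processor $k$ satisfy
\begin{equation}\label{eq:limit}
x_k^t\to x_t,\qquad\|\bm y_k^t-\bm Y_k^t\|\to0\qquad\text{in probability}.
\end{equation}
Since $|\partial_j\Phi|\le|y_j|$, a local update takes $|y_j|$ to at most $(1+17K\gamma)|y_j|+K\gamma m^{-1/2}$. So every coordinate of every $\bm y_k^t$ is surely $O(m^{-1/2})$, with a constant depending only on $K,T,\gamma$. At such points, in Euclidean norm,
\[
\Phi(\bm y)=e^{-\|\bm y\|^2/2}+O(1/m),\qquad\nabla\Phi(\bm y)=-e^{-\|\bm y\|^2/2}\bm y+O(1/m).
\]
Replacing $\cos y_j$ by $1$ changes Eq.~\eqref{eq:ridgeupdate} by $O(1/m)$. Moreover,
\[
\partial_xL=\sin x-(1-\Phi)\cos x,\qquad\nabla_{\bm y}L=(16+\sin x)\nabla\Phi .
\]
Substituting these facts and Eq.~\eqref{eq:lln} into Eq.~\eqref{eq:ridgeupdate} shows that a local update preserves Eq.~\eqref{eq:limit}. A synchronization also preserves it, because the vectors $A_t\bm Y_k^t-\gamma m^{-1/2}\bm\zeta_k^t$ sum to zero over $k$. The claim follows by induction.

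Consequently the mean of the $\bm y_k^t$ tends to zero in norm, and $\partial_xL(\bt^t)\to\sin x_t$ in probability. By bounded convergence,
\begin{equation}\label{eq:ridgelimit}
\mathcal S\ge\frac1T\sum_{t<T}\sin^2x_t .
\end{equation}

\emph{The limiting recursion.} For $q\in[0,1]$, the map $x\mapsto x-\gamma\sin x+\gamma q\cos x$ is increasing and sends both $0$ and $\pi/4$ into $[0,\pi/4]$. Thus $x_t\in[0,\pi/4]$, and
\[
x_{t+1}\ge(1-\gamma)x_t+\gamma q_t/2 .
\]
Within a round $r_t$ is nondecreasing. As long as $r_t\le1$, we have $A_t\ge1+8\gamma\ge e^{4\gamma}$. At a late step, therefore, either $r_t>1$ or
\[
r_t\ge K\gamma^2\sum_{i=0}^{w_t-1}e^{8\gamma i}\ge K\gamma^2w_te^{4\gamma(w_t-1)}\ge d/6,
\]
where the middle step is the arithmetic--geometric mean inequality. Since $q_t\ge\min\{1,r_t\}/4$, we get $q_t\ge\min\{1,d\}/24$ at late steps. Lemma~\ref{lem:acc} with $\mu=\gamma$ gives $\frac1T\sum_{t<T}x_t\ge\min\{1,d\}/4800$. Now Eq.~\eqref{eq:lb2} follows from Eq.~\eqref{eq:ridgelimit}, the bound $\sin x_t\ge x_t/2$, and Jensen's inequality.

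\subsection{Third instance: residual noise}

There is one parameter, the initial point is arbitrary, and $M=2K$. The first two terms are
\[
\ell_1=-\sin\theta/\sqrt2,\qquad\ell_2=-\cos\theta/\sqrt2 .
\]
The third is $\sigma_X$ on an idle qubit with weight one, so $\ell_3=0$. The other terms have weight zero. Thus $L=-\cos u$, where $u=\theta-\pi/4$.

Put $\tau^2=1/(N(1-p)^2)$. We use either $N=\infty$ or, if $s>0$, the value $N=\lceil s^{-2}(1-p)^{-2}\rceil$, for which $s^2/2\le\tau^2\le s^2\le1$. The instance has constants $(2,1,1,1,1,\sqrt2\tau)$. It lies in the class, and Lemma~\ref{lem:disp} gives $\E D_t^2\le1600d^2$.

\emph{A reverse descent inequality.} Write $g^t=a+\varepsilon$, where $|a|\le\sqrt2$ is determined by the history and the shuffle, and $\varepsilon$ is the total shot error. Given the shuffle, $\varepsilon$ is centered. Its variance is at least $\tau^2/2$, the contribution of the third term, and $\|\varepsilon\|_{L^4}\le3\tau$ by Lemma~\ref{lem:shot}. Hence $\E_t|\varepsilon|^3\le27\tau^3\le54\,\E_t\varepsilon^2$, and
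\[
\E_t(g^t)^2\le4,\qquad\E_t|g^t|^3\le4\big(\E_t|a|^3+\E_t|\varepsilon|^3\big)\le216\,\E_t(g^t)^2 .
\]
Let $V_t=\sin^2u_t=L'(\theta^t)^2$. The third derivative of $\sin^2$ is bounded by $4$, so
\[
V_{t+1}\ge V_t-\gamma g^t\sin2u_t+\gamma^2(g^t)^2(1-2V_t)-\tfrac23\gamma^3|g^t|^3 .
\]
By Lemma~\ref{lem:cancel},
\[
|\sin2u_t|\,|\E_tg^t|\le2V_t+|\sin u_t|D_t\le3V_t+D_t^2/4 .
\]
Using $\gamma<1/300$, we obtain
\[
\E V_{t+1}\ge(1-4\gamma)\E V_t+\tfrac12\gamma^2\,\E\Var_tg^t-400\gamma d^2 .
\]
If $\E\Var_tg^t\ge\kappa$ at every late step, Lemma~\ref{lem:acc} with $\mu=4\gamma$ gives
\begin{equation}\label{eq:lb3}
\Err\ge\gamma\kappa/800-100d^2 .
\end{equation}
With the finite value of $N$ above, we may take $\kappa=s^2/4$.

\emph{The variance caused by shuffling.} Now let $N=\infty$ and $KW\gamma\le1/2$. We show that Eq.~\eqref{eq:lb3} holds with
\begin{equation}\label{eq:kappa}
\kappa=KW\gamma^2/320 .
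\end{equation}
The slots $\pi(1),\pi(2)$ form a uniform ordered pair of distinct slots. For vector-valued functions $\psi_1,\psi_2$ of a uniform slot, this gives
\begin{equation}\label{eq:pair}
\Var\big(\psi_1(\pi(1))+\psi_2(\pi(2))\big)=\Var\psi_1+\Var\psi_2-\frac{2\operatorname{Cov}(\psi_1,\psi_2)}{M-1}\ge\frac{\Var\psi_1+\Var\psi_2}{2},
\end{equation}
since $M\ge4$. Put $\bm c_k=(\ell_1'(\theta_k^t),\ell_2'(\theta_k^t))$, so that $\|\bm c_k\|^2=1/2$. The variance $J$ of $\bm c_k$ over $k$ and the dispersion can be written as
\[
J=\frac1{2K^2}\sum_{k,l}2\sin^2\frac{\theta_k^t-\theta_l^t}{2},\qquad D_t=\frac1{2K^2}\sum_{k,l}(\theta_k^t-\theta_l^t)^2 .
\]
A local step has length at most $\sqrt2K\gamma$, so $|\theta_k^t-\theta_l^t|\le2\sqrt2KW\gamma<\pi$. Hence $D_t/5\le J\le D_t/2$. Equation~\eqref{eq:pair} with $\psi_i(j)=\ell_i'(\theta^t_{k(j)})$ gives
\[
\Var_tg^t\ge J/2\ge D_t/10 .
\]

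It remains to bound $\E D_t$ from below. Take $\psi_i(j)=\ell_i'(\theta^t_{k(j)})\Pi\bm e_{k(j)}$ in Eq.~\eqref{eq:pair}. Then
\[
\Var\psi_1+\Var\psi_2=\frac12\Big(1-\frac1K\Big)-\frac JK,\qquad\text{so}\qquad\Var_t(\Pi Z)\ge\frac18-\frac{D_t}{4K}.
\]
The map $\theta\mapsto\theta-\gamma L'(\theta)$ multiplies distances by at least $1-\gamma$. Within a round, Eq.~\eqref{eq:X} therefore gives
\[
\E_tD_{t+1}\ge(1-\gamma)^2D_t+K\gamma^2\Big(\frac18-\frac{D_t}{4K}\Big)\ge(1-2\gamma)D_t+\frac{K\gamma^2}8 .
\]
Since $\gamma W\le1/4$, we have $(1-2\gamma)^W\ge1/2$. Thus $\E D_t\ge K\gamma^2w_t/16$, which proves Eq.~\eqref{eq:kappa}.

\subsection{Combining the instances}

If $d\ge1$, Eq.~\eqref{eq:lb2} finishes the proof. Otherwise it gives $d^2\lesssim\mathcal S$, so Eq.~\eqref{eq:lb3} implies $\gamma\kappa\lesssim\mathcal S$. This yields $\gamma s^2\lesssim\mathcal S$. It also yields $KW\gamma^3\lesssim\mathcal S$ when $KW\gamma\le1/2$. When $KW\gamma>1/2$, the same bound follows from $KW\gamma^3\le2d^2$. Together with Eq.~\eqref{eq:lb1},
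\begin{equation}\label{eq:all}
\mathcal S\gtrsim\frac1{\gamma T}+\gamma s^2+KW\gamma^3+K^2W^2\gamma^4e^{4\gamma W}.
\end{equation}
For $b\ge0$ and $r\ge1$ we have $1/(\gamma T)+b\gamma^r\ge b^{1/(r+1)}T^{-r/(r+1)}$. The cases $r=1,3,4$ give the first three terms of Eq.~\eqref{eq:rate}.

For the fourth, put $\lambda=\gamma W$. If $\lambda\le\log(e+\omega)$, then $1/(\gamma T)\ge W/(T\log(e+\omega))$. Otherwise the last term of Eq.~\eqref{eq:all} equals $(W/T)\lambda^4e^{4\lambda}/\omega\ge W/T$. Hence $\mathcal S\gtrsim\mathcal R$ for every $\gamma>0$. \qed

\section{Proof of Theorem \ref{thm:as}}\label{app:as}

In this appendix, $c$ and $C$ denote positive constants that may depend on the instance and on $K,W,p,\eta_0$. The effective step size is $\gamma_t=\gamma_*/\sqrt{t+1}$, where $\gamma_*=\eta_0(1-p)/K$. We take $F>0$.

The gradients are bounded, and the step sizes within a round differ by a factor of at most $\sqrt W$. So $\|\bt_k^t-\bt^t\|\le C\gamma_t$ surely. Lemma~\ref{lem:cancel}, whose proof does not involve the step size, gives
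\[
\bm g^t=\nabla L(\bt^t)+\bm b_t+\bm\xi_t,\qquad\|\bm b_t\|\le C\gamma_t^2,\qquad\E_t\bm\xi_t=0,\qquad\E_t\|\bm\xi_t\|^2\le C\gamma_t^2 .
\]

\emph{Time windows.} Let $t_n=\lceil an^2\rceil$, where $2\gamma_*\sqrt a=1/(8F)$, and consider only large $n$. The window $t_n\le t<t_{n+1}$ has $O(n)$ steps, each of size $O(1/n)$. The sum $\Gamma_n$ of these sizes tends to $1/(8F)$, so we may assume $1/10\le F\Gamma_n\le1/6$. Put
\[
E_n=\max_{t_n\le t\le t_{n+1}}\Big\|\sum_{j=t_n}^{t-1}\gamma_j(\bm b_j+\bm\xi_j)\Big\| .
\]
The terms $\bm b_j$ contribute $O(n^{-2})$. Doob's $L^2$ inequality then gives $\E E_n^2\le Cn^{-3}$. Therefore, almost surely,
\begin{equation}\label{eq:En}
\sum_nn^{3/2}E_n^2<\infty .
\end{equation}
Fix such a trajectory, and let the constants depend on it from now on. The tails $R_n=\sum_{j\ge n}E_j^2$ satisfy $R_n\le Cn^{-3/2}$.

\emph{Descent over a window.} Let $\bm z_n=\bt^{t_n}$, $G_n=\|\nabla L(\bm z_n)\|$, and $\delta_n=\max_{t_n\le t\le t_{n+1}}\|\bt^t-\bm z_n\|$. Then $\delta_n\le\Gamma_n(G_n+F\delta_n)+E_n$. Hence
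\begin{equation}\label{eq:delta}
\delta_n\le\tfrac65(\Gamma_nG_n+E_n),\qquad\|\bm z_{n+1}-\bm z_n+\Gamma_n\nabla L(\bm z_n)\|\le F\Gamma_n\delta_n+E_n .
\end{equation}
By the Lipschitz continuity of the gradient and Young's inequality,
\begin{align*}
L(\bm z_{n+1})-L(\bm z_n)&\le-\Gamma_nG_n^2+G_n(F\Gamma_n\delta_n+E_n)+F\delta_n^2/2\\
&\le-\tfrac{14}{25}\Gamma_nG_n^2+\tfrac65G_nE_n+\tfrac{36}{25}FE_n^2\le-cG_n^2+C_0E_n^2 .
\end{align*}
Thus $L(\bm z_n)+C_0R_n$ decreases to a finite limit $L_\infty$, and $L(\bm z_n)\to L_\infty$.

\emph{The rate of descent.} The \L ojasiewicz inequality \cite{loj} states that if $f$ is real analytic near $\bm z$, then $\|\nabla f\|\ge c|f-f(\bm z)|^\vartheta$ near $\bm z$, for some $c>0$ and $\vartheta\in(0,1)$. The loss $L$ is analytic on the compact torus $(\mathbb R/2\pi\mathbb Z)^P$. Cover its level set $\{L=L_\infty\}$ by finitely many such neighborhoods. Their union contains every point whose loss is close enough to $L_\infty$. Increasing the exponent if necessary, we obtain $\beta\in(1,3/2]$ such that
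\[
G_n^2\ge c\,|L(\bm z_n)-L_\infty|^{1+1/\beta}\qquad\text{for all large }n .
\]
Put $U_n=L(\bm z_n)-L_\infty+C_0R_n+n^{-\beta}>0$. Then $U_n\le|L(\bm z_n)-L_\infty|+Cn^{-\beta}$, and so
\[
U_n-U_{n+1}\ge c\,(G_n^2+n^{-\beta-1})\ge c'\,U_n^{1+1/\beta}.
\]
By convexity of $x\mapsto x^{-1/\beta}$, this gives $U_{n+1}^{-1/\beta}-U_n^{-1/\beta}\ge c'/\beta$. Hence $U_n\le Cn^{-\beta}$, and $\sum_{j\ge n}G_j^2\le Cn^{-\beta}$.

\emph{Conclusion.} On the block $2^l\le n<2^{l+1}$, the sum of $nG_n^2$ is at most $C2^{l(1-\beta)}$. By the Cauchy--Schwarz inequality, the sum of $G_n$ over this block is at most $C2^{l(1-\beta)/2}$. Since $\beta>1$, both $\sum_nnG_n^2$ and $\sum_nG_n$ are finite. By Eq.~\eqref{eq:En}, so are $\sum_nnE_n^2$ and $\sum_nE_n$.

In window $n$, Eq.~\eqref{eq:delta} gives $\|\nabla L(\bt^t)\|\le G_n+F\delta_n\le C(G_n+E_n)$. The window has $O(n)$ steps, so $\Xi<\infty$. Also $\sum_n\delta_n<\infty$, so $\bt^t$ converges. Its limit is critical because $G_n\to0$. \qed

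\section{Proofs of Propositions \ref{prop:false} and \ref{prop:qudio}}\label{app:props}

\begin{proof}[Proof of Proposition \ref{prop:false}]
When $N=\infty$, terms acting only on idle qubits contribute nothing to the updates. The dynamics is therefore that of the third instance of Appendix~\ref{app:sharp} with $M=4$. For $\gamma<\gamma_0$ and even $T>1/\gamma$, Eqs.~\eqref{eq:lb3} and \eqref{eq:kappa} give
\[
\Err\ge\frac{\gamma^3}{64000}-1600\,\gamma^4e^{8\gamma}.
\]
This is at least $c\gamma^3$ for small $\gamma$. The summands of $\Err$ are bounded, so odd $T$ does not change the lower limit. At even $t$ the processors agree, so $u_{t+1}=u_t-\gamma\sin u_t$ and $V_{t+1}\le4V_t$. The average over the synchronized iterates is thus at least $\frac25\Err$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:qudio}]
Define $\mathcal S$ as in Appendix~\ref{app:sharp}, now for QUDIO and $s=0$. The first instance there does not depend on the partition. So we may assume $1/T<\gamma<\gamma_0$, and we have $\mathcal S\ge1/(4\gamma T)$.

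Let $M=K$. Give $\ell_1=-\frac35\sin\theta$ to processor $1$, give $\ell_2=-\frac45\cos\theta$ to processor $2$, and give zero terms to the others. Then $L=-\cos u$, where $u=\theta-\arcsin\frac35$. Put $\lambda=KW\gamma$, and first suppose $\lambda\le\lambda_0$, for a small universal $\lambda_0$.

During a round all parameters stay within $O(\lambda)$ of its starting point. The displacement of processor $i\in\{1,2\}$ from that point is $-K\gamma w_t\ell_i'(\theta^t)+O(\lambda^2)$. The displacement of the mean is $-\gamma w_t\sin u_t+O(\lambda^2)$. Moreover,
\[
\ell_1'\ell_1''+\ell_2'\ell_2''=\tfrac7{50}\sin2\theta=\chi+O(|\sin u|),\qquad\chi=\tfrac{84}{625}.
\]
Expanding $g^t$ about $\theta^t$ gives $g^t=-\chi K\gamma w_t+O(|\sin u_t|+\lambda^2)$. Hence
\[
\sin2u_{t+1}-\sin2u_t=2\chi K\gamma^2w_t+O\big(\gamma(|\sin u_t|+\lambda^2)\big).
\]
Sum over $t<T$. The left side sums to at most $2$, the average of $w_t$ is $(W-1)/2\ge W/4$, and the average of $|\sin u_t|$ is at most $\sqrt{\Err}$. For $\lambda_0$ small enough, this gives
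\begin{equation}\label{eq:q}
\sqrt{\Err}\ge c_1\lambda-C_1/(\gamma T)
\end{equation}
with universal $c_1,C_1>0$. Since $\gamma T>1$, we have $1/(\gamma T)\le2\sqrt{\mathcal S}$. Therefore
\[
\mathcal S\gtrsim\lambda^2+\frac{KW}{\lambda T}\ge(KW/T)^{2/3}.
\]

If $\lambda>\lambda_0$, multiply this Hamiltonian by $a=\lambda_0/\lambda$, which lies in $[\lambda_0/(KW),1]$. The trajectory is that of the unscaled instance with step size $\lambda_0/(KW)$. For $T\ge C(KW)^4$ with $C$ large, Eq.~\eqref{eq:q} gives
\[
\mathcal S\gtrsim a^2\gtrsim(KW)^{-2}\ge(KW/T)^{2/3}.\qedhere
\]
\end{proof}

\end{document}
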